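# Sequential learning of channel transfer matrices with a bounded ancilla

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much quantum memory is needed to learn the absolute values of the Heisenberg–Weyl transfer matrix of a channel from $m$ to $m'$ qudits of dimension $d$. The learner calls the channel sequentially and adaptively, and keeps $k$ ancilla qudits coherent for as long as it wishes. The entry to be estimated is revealed after the last measurement. For fixed odd prime $d$ and fixed accuracy $\epsilon\le 1/48$, the optimal number of calls is $\Theta(d^{(m+m'-k)_+})$, where $x_+=\max(x,0)$. For qubits, or for any prime $d$ when the complex-conjugate channel is available, it is $\Theta(d^{(m-k)_++(m'-k)_+})$. Learning all entries costs at most a further factor $O(m+m')$. Conjugate access therefore halves the memory needed for $m$-qudit channels in odd dimension, although it saves none for states. For every integer $d\ge2$ and $m=m'$, the threshold ancilla dimension without conjugate access is $(d^2/\gcd(2,d))^m$, up to polynomial factors. These results answer, for qudits, a question of Subramanian, Kwon and Jiang.

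## I. Introduction

Joint measurements can reduce the cost of learning a quantum system exponentially. Two copies of a qubit state suffice to estimate the magnitudes of all Pauli expectation values efficiently [1]. For displacement operators in prime dimension $d$, one can use $d$ copies [2], or one copy together with its complex conjugate [3].

For channels, the corresponding object is the transfer matrix, studied for qubits by Caro [4]. Subramanian, Kwon and Jiang [5] treated qudit and bosonic channels with $c$ parallel calls per measurement and an unrestricted ancilla. For prime $d$ they found a hierarchy. The task is exponentially hard for $c<d$ and efficient for $c=d$, while two calls suffice if one goes to the conjugate channel $\mathcal E^*$. Since sequential calls with an unrestricted ancilla can simulate parallel ones, they singled out sequential access with a *bounded* ancilla as an open problem.

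This raises the question we address: how large must the ancilla be, and what does each missing qudit cost? We place no restriction on coherence time, adaptivity or classical memory, and outputs may be fed back into the channel.

In this work we find the exact tradeoff for prime $d$ at fixed accuracy. It takes only two forms, shown in Table I for equal input and output sizes. At $k=m$, a single entry of a qubit channel can be estimated with $O(1)$ calls. A qutrit channel needs $\Theta(3^m)$ calls, unless its conjugate is available.

**Table I.** Optimal number of calls for Problem II.1 with $m=m'$, one query, $\delta=1/3$, fixed prime $d$ and fixed $\epsilon\le1/48$.

| Setting | $0\le k\le m$ | $m\le k\le 2m$ | $k\ge 2m$ |
|---|---|---|---|
| Odd $d$, access to $\mathcal E$ only | $\Theta(d^{2m-k})$ | $\Theta(d^{2m-k})$ | $\Theta(1)$ |
| $d=2$, or access to $\mathcal E^*$, or $\mathcal E=\mathcal E^*$ | $\Theta(d^{2m-2k})$ | $\Theta(1)$ | $\Theta(1)$ |

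The closest earlier results concern states and Pauli channels. For $n$-qubit states, Chen, Cotler, Huang and Li [6] proved an $\Omega(2^{(n-k)/3})$ lower bound. Chen, Gong and Ye [7] found the optimal exponent when the memory is reset after a few copies. Tao and Shen [8] recently proved $\Omega(2^{n-k}\epsilon^{-2})$ for persistent memory. For Pauli channels, Ref. [9] gave protocols with $k$ ancillas, and Chen and Gong [10] proved that sequential protocols need $\Omega(2^{(n-k)/3})$ calls.

Applied to our problem through replacement channels or Pauli channels, these lower bounds have exponent at most $m-k$. They do not reach either row of Table I, and they give no exponential bound once the ancilla can hold one output.

Our proof uses the backward resolvent potential of Tao and Shen [8]. Two further ingredients are needed for channels. The first is a rank bound that charges the ancilla dimension only once, although the ancilla is used both to prepare the input and to process the output. The second is an analysis of two consecutive calls, which is where the parity of $d$ enters.

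Section II defines the task and Sec. III states the general lower bound. Section IV gives the tradeoffs, and Sec. V relates them to the hierarchy of Ref. [5]. The appendices contain the longer proofs.

## II. Transfer matrix for a qudit channel

Let $d\ge2$ and $\omega=e^{2\pi i/d}$, and let $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=\omega^j|j\rangle$ for $j\in\mathbb Z_d$. For $u=(q,p)\in\mathbb Z_d^{2m}$, put $D_u=\bigotimes_iX^{q_i}Z^{p_i}$. The symplectic form is defined by $D_wD_uD_w^\dagger=\omega^{[w,u]}D_u$. We take $m\ge0$ and $m'\ge1$, and write

$$d_{\rm in}=d^m,\qquad d_{\rm out}=d^{m'},\qquad d_{\rm io}=d_{\rm in}d_{\rm out},\qquad \nu=\gcd(2,d).$$

The transfer matrix of a channel $\mathcal E$ has entries

$$C_{\mathcal E}(\theta)=\operatorname{Tr}[D_v\,\mathcal E(D_u^\dagger)]/d_{\rm in},\qquad \theta=(u,v)\in\mathbb Z_d^{2m}\times\mathbb Z_d^{2m'}.$$

A bar denotes entrywise conjugation, and $\mathcal E^*(Y)=\overline{\mathcal E(\overline Y)}$.

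**Problem II.1** (Absolute value estimation [5])**.** After all calls and measurements, the learner receives $M$ queries $\theta$, chosen independently of its outcomes. With probability at least $1-\delta$, it must estimate each $|C_{\mathcal E}(\theta)|$ to within $\epsilon$.

Our lower bounds are proved for $M=1$ and $\delta=1/3$. They therefore hold for all $M\ge1$ and $\delta\le1/3$.

## III. General lower bound for all sequential protocols

**Definition III.1** (Sequential protocol)**.** A protocol with ancilla dimension $K$ makes $N$ calls. Call $t$ maps an input $I_t$ to an output $O_t$, while the learner holds an ancilla $A_t$ of dimension at most $K$. Before call $t$, the learner applies any instrument from $A_{t-1}O_{t-1}$ to $A_tI_t$, chosen using all earlier outcomes. The registers $A_0$ and $O_0$ are trivial, and the protocol ends by measuring $A_NO_N$. An ancilla of $k$ qudits means $K=d^k$.

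Workspace used inside an instrument is not counted. We write the proofs for discrete outcomes. All registers are finite-dimensional, so continuous outcomes have Kraus densities, and sums over outcomes then become integrals.

The hard instances are weak perturbations of the completely depolarizing channel, as in Ref. [5]. For $u=(q,p)$ and $v=(q',p')$, let $(U_x,W_x)$, $x=1,\dots,4$, be the pairs

$$(D_u,D_v^\dagger),\quad (D_u^\dagger,D_v),\quad(\bar D_u,\bar D_v^\dagger),\quad(\bar D_u^\dagger,\bar D_v).$$

For $l\in\{2,4\}$ and $0<\gamma=l\eta\le1/4$, define

$$\mathcal E_0(Y)=\frac{\operatorname{Tr}Y}{d_{\rm out}}\,\mathbb I,\qquad
\mathcal E_\theta(Y)=\mathcal E_0(Y)+\frac{\eta}{d_{\rm out}}\sum_{x=1}^{l}\operatorname{Tr}[U_xY]\,W_x. \tag{1}$$

When $v\neq0$ this is a channel, because the $W_x$ are traceless and $\mathbb I+\eta\sum_xU_x^T\otimes W_x\ge0$. For $l=4$ it is self-conjugate.

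For $d\ge3$, let $\mathcal Q=\{\theta:2q'\ne0\}$. For $d=2$, let $\mathcal Q=\{\theta:v\neq0,\ q\cdot p+q'\cdot p'\text{ even}\}$.

**Problem III.1** (Discrimination with revelation)**.** The channel is $\mathcal E_0$ or $\mathcal E_\theta$, and $\theta$ is revealed after the final measurement. For every $\theta\in\mathcal Q$, the learner must identify the channel with probability at least $2/3$ under each hypothesis.

Appendix B.1 checks that $C_{\mathcal E_0}(\theta)=0$ and $|C_{\mathcal E_\theta}(\theta)|\ge\eta$ on $\mathcal Q$. A solution of Problem II.1 with $\epsilon\le1/48$ thus solves Problem III.1 with $\eta=3\epsilon$.

**Lemma III.1** (Sequential master lemma)**.** Any sequential protocol with ancilla dimension $K$ that solves Problem III.1 satisfies

$$N\ge\frac1{576\,\gamma^2\Delta_1+72\,\gamma^4\Delta_2},$$

where

$$\Delta_1=\min\Big(1,\frac{2K}{d_{\rm io}}\Big),\qquad
\Delta_2=\min\Big(1,\frac K{d_{\rm in}}\Big)\min\Big(1,\frac K{d_{\rm out}}\Big).$$

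For $l=2$, the bound also holds with $\Delta_2=\min(1,\nu^mK/d_{\rm io})$.

The proof is in Appendix B. Informally, $\Delta_1$ measures the signal that survives one call, and $\Delta_2$ the signal that survives two consecutive calls. During the second call, two inputs have left the learner and one output has returned. The ancilla must therefore carry correlations with $D_u\otimes D_u\otimes D_v$.

For odd $d$, these operators generate a full matrix algebra of size $d_{\rm io}$. For qubits, the operators $D_u\otimes D_u$ commute, so their values can be stored classically. The same is true of $D_u\otimes\bar D_u$ in every dimension. The lemma shows that longer coherent strategies cannot avoid this two-call obstruction.

## IV. Results for channel learning

### A. Sufficient conditions for efficient learning

**Theorem IV.1.** Let $\lambda=\log(2M/\delta)$. Problem II.1 has sequential protocols with the following numbers of calls.

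1. For prime $d$, with $k$ ancilla qudits and access to $\mathcal E$ only,
$$N=O\big(d\cdot d^{(m+m'-k)_+}\epsilon^{-2d}\lambda\big).$$
2. For prime $d$, with $k$ ancilla qudits, if $d=2$ or the learner may call both $\mathcal E$ and $\mathcal E^*$,
$$N=O\big(d^{(m-k)_++(m'-k)_+}\epsilon^{-4}\lambda\big).$$
3. For any $d\ge2$, with $K\ge d_{\rm io}/\nu^{\min(m,m')}$ and access to $\mathcal E$ only,
$$N=O(d\,\epsilon^{-2d}\lambda).$$

The protocols, given in Appendix C, feed the parts of a GHZ state into successive calls and measure the outputs in a GHZ basis. The measurements are those of Refs. [2, 3], and Ref. [2] already notes that its measurement can be streamed. Restricting the entangled measurement to a subsystem follows Refs. [7, 9]. Entangling the inputs with each other removes the need for the reference register of a Choi state.

### B. Lower bound without the conjugate channel

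**Theorem IV.2.** Let $d$ be odd and $\epsilon\le1/48$. A sequential protocol with $k$ ancilla qudits that solves Problem II.1 for all channels, using only $\mathcal E$, needs

$$N=\Omega\big(d^{(m+m'-k)_+}\epsilon^{-2}\big).$$

*Proof.* Apply Lemma III.1 with $l=2$, $\gamma=6\epsilon$ and $\nu=1$. Both $\Delta_1$ and $\Delta_2$ are at most $2d^{-(m+m'-k)_+}$. ∎

For fixed odd prime $d$ and fixed $\epsilon,M,\delta$, this matches Theorem IV.1(1) for every $m$, $m'$ and $k$.

### C. Lower bound with the conjugate channel

**Theorem IV.3.** Let $d\ge2$ and $\epsilon\le1/48$. A sequential protocol with $k$ ancilla qudits that solves Problem II.1 for all self-conjugate channels needs

$$N=\Omega\Big(\min\big\{d^{(m+m'-k)_+}\epsilon^{-2},\ d^{(m-k)_++(m'-k)_+}\epsilon^{-4}\big\}\Big).$$

The same bound holds for general channels, even if each call may go to either $\mathcal E$ or $\mathcal E^*$.

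*Proof.* Apply Lemma III.1 with $l=4$ and $\gamma=12\epsilon$. All channels in this family are self-conjugate, so access to $\mathcal E^*$ adds nothing. ∎

The first exponent is never smaller than the second. For prime $d$ and fixed $\epsilon,M,\delta$, the bound therefore matches Theorem IV.1(2). If $m=m'$ and $\min(k,2m-k)\ge2\log_d(1/\epsilon)$, the dependence $\epsilon^{-4}$ matches as well.

## V. Implications for the learning hierarchy

Fix $\epsilon\le1/48$ and a prime $d$, and ask for all entries using polynomially many calls. Up to $O(\log(m+m'))$ qudits, the required ancilla is $m+m'$ qudits for odd $d$. It is $\max(m,m')$ qudits for $d=2$ or with conjugate access. For states, which are the case $m=0$, the two tradeoffs coincide. This saving from conjugation is thus specific to channels.

The threshold extends to every local dimension.

**Theorem V.1.** Let $d\ge2$, $m=m'$ and $\epsilon\le1/48$, with access to $\mathcal E$ only. Put

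$$K_*=\big(d^2/\gcd(2,d)\big)^m.$$

With ancilla dimension $K$, Problem II.1 requires $\Omega(K_*K^{-1}\epsilon^{-2})$ calls. If $K\ge K_*$, then $O(d\,\epsilon^{-2d}\log(2M/\delta))$ calls suffice.

*Proof.* For $l=2$, Lemma III.1 applies with $\Delta_1,\Delta_2\le2K/K_*$. The upper bound is Theorem IV.1(3). ∎

For $d=2,3,4,5,6$, the thresholds are $2^m,9^m,8^m,25^m,18^m$. In particular, the $\mathbb Z_4$ transfer matrix needs a smaller ancilla than the $\mathbb Z_3$ transfer matrix.

The hierarchy of Ref. [5] reappears as a requirement on coherence time. Say that a protocol has *coherence length $c$* if its calls come in blocks of $c$, with only classical information passed between blocks.

**Theorem V.2.** Let $d$ be an odd prime, $\epsilon\le1/48$ and $c\epsilon\le1/12$. A protocol for Problem II.1 with $k$ ancilla qudits, coherence length $c$ and access to $\mathcal E$ only needs

$$N=\Omega\left(\min\left\{\frac{d^{m+m'}}{c\,\epsilon^2},\ \frac{c\,d^{(m+m'-k)_+}}{\binom cd^2(6\epsilon)^{2d}}\right\}\right).$$

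The second term is omitted if $c<d$.

The proof is in Appendix D. In this range, no amount of ancilla makes coherence length $c<d$ efficient. The protocol of Theorem IV.1(1) has coherence length $d$. For fixed $d,M,\delta$, it is also optimal in $\epsilon$ among such protocols, provided $d^{\min(k,m+m')}\ge\epsilon^{2-2d}$.

## VI. Conclusions and outlook

For prime local dimension and fixed accuracy, we have determined the number of sequential calls needed at every ancilla size. For every local dimension and equal input and output sizes, we have found the ancilla dimension at which learning without the conjugate becomes efficient.

Two gaps remain in these bounds. For odd $d$ and unlimited coherence, the lower bound scales as $\epsilon^{-2}$ and the upper bound as $\epsilon^{-2d}$. We also have not shown that the factor $\log M$ is necessary. The bosonic problem needs a different measure of memory, such as an energy constraint on the ancilla, and is not treated here.

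## Appendix A: Mathematical preliminaries

**Lemma A.1** (Twirling; standard)**.** Let $T$ be a finite-dimensional projective unitary representation of a finite abelian group $\mathsf G$. Suppose exactly $r$ elements $\theta$ have $T(\theta)$ commuting with every $T(\theta')$. Then, for $\rho\ge0$ and uniform $\theta$,

$$\mathbb E_\theta\,T(\theta)^\dagger\rho\,T(\theta)\le\sqrt{r/|\mathsf G|}\ \operatorname{Tr}\rho .$$

*Proof.* Each eigenspace of the average is invariant under $T$. Consider one of dimension $n$. If $\theta$ lies outside the subgroup of $r$ commuting elements, some conjugation multiplies $T(\theta)$ by a nontrivial phase. Hence $T(\theta)$ is traceless on the eigenspace.

Representatives of the $|\mathsf G|/r$ cosets are therefore Hilbert–Schmidt orthogonal there, and $n^2\ge|\mathsf G|/r$. The eigenvalue is at most $\operatorname{Tr}\rho/n$. ∎

**Lemma A.2** (Rank of slices)**.** Let $\Pi$ be an orthogonal projector on $\mathcal H_1\otimes\mathcal H_2$. Suppose that, for one orthonormal basis $\{|j\rangle\}$ of $\mathcal H_2$, every $Y_j=(\mathbb I\otimes\langle j|)\Pi$ has rank at most $r$. Then $\operatorname{Tr}_1\Pi\le r\,\mathbb I$.

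*Proof.* Take a unit vector $|\xi\rangle=\sum_j\xi_j|j\rangle$ and put $Y=\sum_j\bar\xi_jY_j$. Then $\langle\xi|\operatorname{Tr}_1\Pi|\xi\rangle=\|Y\|_2^2$. Since $Y_jY^\dagger$ has rank at most $r$,

$$\|Y\|_2^2=\sum_j\bar\xi_j\operatorname{Tr}[Y_jY^\dagger]\le\sqrt r\sum_j|\xi_j|\,\|Y_jY^\dagger\|_2\le\sqrt r\Big(\sum_j\|Y_jY^\dagger\|_2^2\Big)^{1/2}.$$

The last sum is $\|Y\|_2^2$, because $\sum_jY_j^\dagger Y_j=\Pi$ and $Y\Pi=Y$. Thus $\|Y\|_2^2\le r$. ∎

## Appendix B: Proof of the master lemma

### 1. The hard instances

For $v\ne0$, Eq. (1) gives $C_{\mathcal E_0}(\theta)=0$ and

$$C_{\mathcal E_\theta}(\theta)=\frac\eta{d_{\rm io}}\sum_{x=1}^l\operatorname{Tr}[U_xD_u^\dagger]\operatorname{Tr}[D_vW_x].$$

The term $x=1$ contributes $\eta$. For $d\ge3$ and $2q'\ne0$, the terms $x=2,4$ vanish. The term $x=3$ is a positive multiple of $\operatorname{Tr}Z^{-2p}\operatorname{Tr}Z^{2p'}\ge0$. For $d=2$, the displacements are real and $D_u^2=(-1)^{q\cdot p}$, so every term contributes $\eta$ on $\mathcal Q$. In all cases $|C_{\mathcal E_\theta}(\theta)|\ge\eta$.

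For $d\ge3$, the density of $\mathcal Q$ is $1-(\nu/d)^{m'}\ge1/2$. For $d=2$ it is

$$\frac12+\frac1{2d_{\rm io}}-\frac1{d_{\rm out}^2}\Big(\frac12+\frac1{2d_{\rm in}}\Big)\ge\frac38 .$$

The average of a nonnegative function over $\mathcal Q$ is thus at most three times its average over all $\theta$. Below, $\mathbb E_\theta$ denotes the average over all $\theta$.

### 2. The purified null process

Refine the outcomes so that each has one Kraus operator, and include all randomness in the record $s_{1:t}$. The instrument before call $t$ then defines an isometry

$$V_t=\sum_{s_{1:t}}|s_{1:t}\rangle\langle s_{1:t-1}|\otimes V(s_{1:t}).$$

Treat the final measurement as $V_{N+1}$, with dummy registers $A_{N+1},I_{N+1},O_{N+1}$. All observables below are block diagonal in the record.

To simulate a call to $\mathcal E_0$, set $I_t$ aside and supply $O_t$ from a maximally entangled state $\Phi_t$ on $O_t\bar O_t$. The registers $I_t$ and $\bar O_t$ are never touched again. Let $\psi_t$ be the unit vector just after $V_t$ and $\Phi_t$, which we call stage $t$, and let $\psi_0=1$. These vectors do not depend on $\theta$.

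For an operator $Y$ at stage $t$, write $\langle Y\rangle=\langle\psi_t|Y|\psi_t\rangle$. Write $|Y\rangle$ for $Y\psi_t$, carried forward by the isometries of the process when compared with a later vector. Define

$$T_{t,x}=(U_x)_{I_t}\otimes(W_x^T)_{\bar O_t}.$$

For each record $s_{1:t+1}$, consider the corresponding branch of $\psi_{t+1}$ and two subspaces:

- $\mathcal W_2$ consists of the vectors obtained by inserting an operator on $A_{t+1}$.
- $\mathcal W_1$ is spanned by $\mathcal W_2$ and the vectors obtained by inserting an operator on $A_{t-1}$ at stage $t-1$.

Let $\Pi_1,\Pi_2$ be the direct sums, over records, of the projectors onto these subspaces. They are also independent of $\theta$. For $1\le t\le N$, put

$$\alpha_t^2=\frac1l\sum_x\|\Pi_1T_{t,x}^\dagger\psi_{t+1}\|^2,\qquad
\beta_t^2=\frac1{l^2}\sum_{x,y}\|\Pi_2T_{t,x}^\dagger(U_y^\dagger)_{I_{t+1}}\psi_{t+1}\|^2 .$$

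### 3. Reduction to two consecutive calls

**Lemma B.1.** If the protocol solves Problem III.1, then for every $\theta\in\mathcal Q$,

$$\frac1{12}\le\sum_{t=1}^N\big(16\gamma^2\alpha_t^2+2\gamma^4\beta_t^2\big).$$

*Proof.* **The potential.** Let $f=2$ if the learner answers $\mathcal E_0$, and $f=1$ otherwise. Propagate $f$ backwards through the protocol run with $\mathcal E_\theta$:

$$G_{N+1}=f\,\mathbb I,\qquad H_t=(\mathrm{id}\otimes\mathcal E_\theta^\dagger)(G_t),\qquad G_{t-1}=V_t^\dagger H_tV_t.$$

Here $G_t$ acts on $A_tO_t$ and $H_t$ acts on $A_tI_t$. Both lie between $\mathbb I$ and $2\mathbb I$. Define

$$G_{t,0}=\frac{\operatorname{Tr}_{O_t}G_t}{d_{\rm out}},\qquad G_{t,x}=\frac{\operatorname{Tr}_{O_t}[G_tW_x]}{d_{\rm out}},\qquad R_t=G_{t,0}^{-1},$$

$$\Gamma_t=G_t-G_{t,0},\qquad \Lambda_t=H_t-G_{t,0}=\eta\sum_{x=1}^lG_{t,x}\otimes U_x.$$

Set $R_0=1/G_0$ and $\Gamma_0=0$, and note that $\Gamma_{N+1}=\Lambda_{N+1}=0$.

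As in Ref. [8], we follow the inverse $R_t$ in the null process. The number $G_0$ is the mean of $f$ under $\mathcal E_\theta$, so $G_0\le4/3$. The number $\langle R_{N+1}\rangle$ is the mean of $1/f$ under $\mathcal E_0$, so it is at most $2/3$. Hence

$$\langle R_{N+1}\rangle-R_0\le-1/12. \tag{B1}$$

**Resolvent identities.** Direct multiplication gives

$$\begin{aligned}
G_t^{-1}&=R_t-R_t\Gamma_tR_t+P_t, & P_t&=(G_t^{-1}-R_t)G_t(G_t^{-1}-R_t),\\
H_t^{-1}&=R_t-R_t\Lambda_tR_t+P_t', & P_t'&=(H_t^{-1}-R_t)H_t(H_t^{-1}-R_t),\\
V_{t+1}^\dagger H_{t+1}^{-1}V_{t+1}&=G_t^{-1}+Q_t, & Q_t&=E_t^\dagger H_{t+1}E_t,
\end{aligned}$$

where $E_t=H_{t+1}^{-1}V_{t+1}-V_{t+1}G_t^{-1}$. The three remainders are positive semidefinite. Denote their expectations by $p_t,p_t',q_t$, and put $\Xi=\sum_{t=0}^N(p_t+q_t)$.

Since $P_t=R_t\Gamma_tG_t^{-1}\Gamma_tR_t$, we have $\|\Gamma_tR_t\psi_t\|^2\le2p_t$. Since $W_x$ is traceless,

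$$G_{t,x}=\langle\Phi_t|(W_x^T)_{\bar O_t}\Gamma_t|\Phi_t\rangle. \tag{B2}$$

Together with $P_t'=R_t\Lambda_tH_t^{-1}\Lambda_tR_t$, these facts give

$$\|G_{t,x}R_t\psi_t\|^2\le2p_t,\qquad p_t'\le\|\Lambda_tR_t\psi_t\|^2\le2\gamma^2p_t. \tag{B3}$$

Pass from $|R_t\rangle$ to $|R_{t+1}\rangle$ through $|G_t^{-1}\rangle$ and $|H_{t+1}^{-1}\rangle$. Because $G_t,H_{t+1}\ge\mathbb I$,

$$\big\||R_{t+1}\rangle-|R_t\rangle\big\|\le\sqrt{p_t}+\sqrt{q_t}+\sqrt{p'_{t+1}}.$$

The squares sum to at most $3(1+2\gamma^2)\Xi\le4\Xi$. Thus $h_t=\||R_{t+1}\rangle-|R_{t-1}\rangle\|$ satisfies

$$\sum_{t=1}^Nh_t^2\le16\,\Xi. \tag{B4}$$

**One step.** Let $T$ be a unitary on $I_t\bar O_t$. It commutes with $V_{t+1}$, so the resolvent identities give

$$\begin{aligned}\langle TR_{t+1}\rangle-\langle TR_t\rangle={}&\langle TR_{t+1}\Lambda_{t+1}R_{t+1}\rangle-\langle TR_t\Gamma_tR_t\rangle\\&+\langle TP_t\rangle+\langle TQ_t\rangle-\langle TP_{t+1}'\rangle.\end{aligned} \tag{B5}$$

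It also commutes with the three remainders. The second line therefore has modulus at most $p_t+q_t+p_{t+1}'$.

First take $T=\mathbb I$. Then $\langle R_t\Gamma_tR_t\rangle=0$, since $\operatorname{Tr}_{O_t}\Gamma_t=0$. Put $z_t=\langle R_t\Lambda_tR_t\rangle$. Summing over $0\le t\le N$ and using (B1) and (B3),

$$\frac1{12}+(1-2\gamma^2)\Xi\le\sum_{t=1}^N|z_t|. \tag{B6}$$

**The following call.** By (B2), $z_t=\eta\sum_x\langle T_{t,x}R_t\Gamma_tR_t\rangle$. We bound each summand by applying (B5) with $T=T_{t,x}$.

At stage $t$, the vectors $\psi_t$, $|R_t\rangle$ and $|R_{t-1}\rangle$ all have $\Phi_t$ as a tensor factor. Since $\operatorname{Tr}W_x=0$, both $\langle TR_t\rangle$ and $\langle\psi_t|T|R_{t-1}\rangle$ vanish. Moreover, $|R_{t+1}\rangle-|R_{t-1}\rangle$ lies in the range of $\Pi_1$. Hence

$$|\langle TR_{t+1}\rangle|\le h_t\,\|\Pi_1T^\dagger\psi_{t+1}\|.$$

The vector $|R_{t+1}G_{t+1,y}R_{t+1}\rangle$ lies in the range of $\Pi_2$. By (B3), its norm is at most $\sqrt{2p_{t+1}}$. Hence

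$$|\langle TR_{t+1}\Lambda_{t+1}R_{t+1}\rangle|\le\eta\sqrt{2p_{t+1}}\sum_y\|\Pi_2T^\dagger(U_y^\dagger)_{I_{t+1}}\psi_{t+1}\|.$$

Combining these estimates,

$$|z_t|\le\gamma\alpha_th_t+\gamma^2\beta_t\sqrt{2p_{t+1}}+\gamma(p_t+q_t+p_{t+1}').$$

Insert this in (B6), and use (B3), (B4) and Cauchy–Schwarz. Since $1-\gamma-2\gamma^2-2\gamma^3\ge1/2$,

$$\frac1{12}\le\zeta\sqrt\Xi-\frac\Xi2\le\frac{\zeta^2}2,\qquad
\zeta=4\gamma\Big(\sum_t\alpha_t^2\Big)^{1/2}+\sqrt2\,\gamma^2\Big(\sum_t\beta_t^2\Big)^{1/2}.$$

The inequality $(a+b)^2\le2a^2+2b^2$ finishes the proof. ∎

### 4. Bounds on the overlaps

**Lemma B.2.** For $1\le t\le N$, we have $\mathbb E_\theta\alpha_t^2\le\Delta_1$ and $\mathbb E_\theta\beta_t^2\le\Delta_2$, for each choice of $\Delta_2$ allowed in Lemma III.1.

*Proof.* Both quantities are at most $1$. For the other bounds, fix $x,y$ and a record $s_{1:t+1}$. Let $\varphi$ be the normalized branch vector, omitting the factor $\Phi_{t+1}$. It suffices to prove the bounds in each branch. Write $L_t=I_1\bar O_1\cdots\bar O_{t-1}I_t$ for the registers set aside up to the input of call $t$.

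**One call.** We have $\varphi=J\chi$, where $\chi$ is a vector on $L_{t-1}A_{t-1}$ and $J$ is a linear map

$$J:A_{t-1}\longrightarrow(I_t\bar O_t)\otimes(\bar O_{t-1}I_{t+1})\otimes A_{t+1}.$$

Elements of $\mathcal W_1$ have the form $JY\chi+Y'J\chi$, with $Y$ on $A_{t-1}$ and $Y'$ on $A_{t+1}$. Choose basis vectors $e$, $\mu$ and $a$ of $L_{t-1}$, $\bar O_{t-1}I_{t+1}$ and $A_{t+1}$, and put $\chi_e=\langle e|\chi\rangle$.

The slice $\langle e,\mu,a|JY\chi$ lies in the range of $\langle\mu,a|J$. The slice $\langle e,\mu,a|Y'J\chi$ lies in $\operatorname{span}_{a'}\{\langle\mu,a'|J\chi_e\}$. Each of these spaces has dimension at most $K$. Lemma A.2 therefore gives $\operatorname{Tr}_{I_t\bar O_t}\Pi_1\le2K$.

Conjugation by $T_{t,x}$ with uniform $\theta$ completely depolarizes $I_t\bar O_t$. Thus

$$\mathbb E_\theta\|\Pi_1T_{t,x}^\dagger\varphi\|^2=\frac1{d_{\rm io}}\operatorname{Tr}\Big[\big(\operatorname{Tr}_{I_t\bar O_t}\Pi_1\big)\big(\operatorname{Tr}_{I_t\bar O_t}|\varphi\rangle\langle\varphi|\big)\Big]\le\frac{2K}{d_{\rm io}}.$$

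**Two calls, $l=2$.** We have $\Pi_2=\Pi\otimes\mathbb I_{A_{t+1}}$, where $\Pi$ projects onto the support of $\operatorname{Tr}_{A_{t+1}}|\varphi\rangle\langle\varphi|$. Its rank is at most $K$.

The operators $T'(\theta)=T_{t,x}\otimes(U_y)_{I_{t+1}}$ form a projective representation with commutation phase $\omega^{2[u,u']-[v,v']}$. They commute with the whole representation exactly when $2u=0$ and $v=0$, which gives $\nu^{2m}$ labels. Lemma A.1 yields

$$\mathbb E_\theta\|\Pi_2T'^\dagger\varphi\|^2\le\nu^mK/d_{\rm io}.$$

**Two calls, either $l$.** Just after $V_t$, the branch vector lives on $L_tA_t$. Let $\Sigma$ be its support projector on $L_t$. Then $\operatorname{rank}\Sigma\le K$, $\Sigma\varphi=\varphi$ and $\Pi_2\le\Sigma$. With $U_x$ acting on $I_t$,

$$\mathbb E_u\,U_x\Sigma U_x^\dagger=\mathbb E_u\,U_x^\dagger\Sigma U_x=\frac{\mathbb I\otimes\operatorname{Tr}_{I_t}\Sigma}{d_{\rm in}}\le\kappa,\qquad\kappa=\min\Big(1,\frac K{d_{\rm in}}\Big). \tag{B7}$$

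The other factors of $T'$ commute with $\Sigma$, so

$$\mathbb E_\theta\|\Pi_2T'^\dagger\varphi\|^2\le\mathbb E_u\|\Sigma U_x^\dagger\varphi\|^2\le\kappa.$$

For a second bound, let $\rho_u$ be the marginal of $T'^\dagger\varphi$ on $L_tI_{t+1}$. It does not depend on $v$, and $\rho_u\le U_x^\dagger\Sigma U_x\otimes\mathbb I$. Averaging over $v$ depolarizes $\bar O_t$. By (B7),

$$\mathbb E_\theta\|\Pi_2T'^\dagger\varphi\|^2=\frac1{d_{\rm out}}\operatorname{Tr}\big[(\operatorname{Tr}_{\bar O_t}\Pi)\,\mathbb E_u\rho_u\big]\le\frac{\kappa K}{d_{\rm out}}.$$

Together, the two bounds give $\kappa\min(1,K/d_{\rm out})$. ∎

Average Lemma B.1 over $\mathcal Q$ and apply Lemma B.2, with the factor three from Appendix B.1. This gives $1/12\le3N(16\gamma^2\Delta_1+2\gamma^4\Delta_2)$, which proves Lemma III.1. ∎

## Appendix C: Proof of Theorem IV.1

We use the identity

$$\mathbb E_w\,\omega^{[w,u]}D_wYD_w^\dagger=\operatorname{Tr}[D_uY]\,D_u^\dagger/d_{\rm in}, \tag{C1}$$

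which follows by expanding $Y$ in displacements.

**A block of $d$ calls.** Choose integers $0\le a\le m$ and $0\le b\le m'$. Draw independent uniform Clifford unitaries $F$ and $F'$ on the input and output spaces, and uniform labels $w_1,\dots,w_d$. Prepare

$$|\Omega\rangle=d^{-a/2}\sum_{z\in\mathbb Z_d^a}|z,0^{m-a}\rangle^{\otimes d}.$$

Apply $D_{w_j}F$ to register $j$, send it through the channel, and apply $F'$. At each of the first $b$ output positions, measure the commuting operators $X^{\otimes d}$ and $Z^{\otimes d}$. Measure all other output qudits in the $Z$ basis.

Call $\theta$ *visible* if $F^\dagger D_uF$ has no $X$ component on the last $m-a$ qudits, and $F'D_vF'^\dagger$ has none on the last $m'-b$. In that case $F^{\otimes d}|\Omega\rangle$ is an eigenvector of $D_u^{\otimes d}$ with a known eigenvalue $e_{\rm in}$. The outcomes also determine a measured eigenvalue $e_{\rm out}$ of $D_v^{\otimes d}$. Applying (C1) to each input, conditionally on $F$ and $F'$,

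$$\mathbb E\Big[e_{\rm out}\,e_{\rm in}^{-1}\prod_j\omega^{[w_j,u]}\Big]=C_{\mathcal E}(\theta)^d. \tag{C2}$$

**Memory.** Keep an *emitter* of $a$ qudits, initially in uniform superposition. Before each call but the last, copy it in the computational basis into a fresh input. For the last call, use the emitter itself. This generates $|\Omega\rangle$.

Keep the first $b$ qudits of the first output as an *accumulator*. Subtract it coherently from the corresponding qudits of each later output, and measure those in the $Z$ basis. Finally, measure the accumulator in the $X$ basis. The subtractions map $X^{\otimes d}$ to $X\otimes\mathbb I^{\otimes(d-1)}$ and $Z^{\otimes d}$ to $\mathbb I\otimes Z^{\otimes(d-1)}$, so this performs the required measurement.

An ancilla of $a+b$ qudits suffices. The accumulator is absent during the first call and the emitter during the last. A block of two calls therefore needs only $\max(a,b)$ qudits.

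**Number of blocks.** For prime $d$, the Clifford group is transitive on nonzero labels. A nonzero $u$ meets its visibility condition with probability $(d^{m+a}-1)/(d^{2m}-1)\ge d^{a-m}/2$, and $u=0$ always does. The same argument applies to $v$. Each query is thus visible with probability at least $d^{a+b-m-m'}/4$.

The variable in (C2) has modulus one. By the Chernoff, Hoeffding and union bounds, $O(d^{m+m'-a-b}\epsilon^{-2d}\lambda)$ blocks estimate all $M$ values $C_{\mathcal E}(\theta)^d$ to within $\epsilon^d$, with probability at least $1-\delta$. Since $\big||y|^{1/d}-|y'|^{1/d}\big|\le|y-y'|^{1/d}$, taking roots gives accuracy $\epsilon$.

The choice $a+b=\min(k,m+m')$ proves part 1. For $d=2$, the choice $a=\min(k,m)$ and $b=\min(k,m')$ proves part 2.

**With the conjugate channel.** Use two registers in $|\Omega\rangle$. On the second, replace $D_{w_2}F$, $\mathcal E$ and $F'$ by their conjugates. The same subtraction circuit measures $X\otimes X$ and $Z\otimes Z^{-1}$.

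For visible $\theta$, we obtain eigenvalues $e_{\rm in}$ of $D_u\otimes\bar D_u$ and $e_{\rm out}$ of $D_v\otimes\bar D_v$. By (C1) and its conjugate,

$$\mathbb E\big[e_{\rm out}\,e_{\rm in}^{-1}\,\omega^{[w_1,u]-[w_2,u]}\big]=|C_{\mathcal E}(\theta)|^2.$$

Estimating this to within $\epsilon^2$, with $a=\min(k,m)$ and $b=\min(k,m')$, completes part 2.

**Arbitrary $d$.** Take $a=m$, $b=m'$ and $F=F'=\mathbb I$ in the block of $d$ calls. Every query is visible and primality is not used. This proves part 3 for odd $d$.

For even $d$, add a measurement before each call $j$. If $j$ is even, measure $X^{d/2}$ on every emitter qudit, after the input has been prepared. If $j$ is odd, measure it on every accumulator qudit. Skip the step when that register is absent.

These measurements are equivalent to measuring $(X^{d/2})^{\otimes(d-j)}$ on the remaining registers of $|\Omega\rangle$, or $(X^{d/2})^{\otimes(j-1)}$ on the earlier outputs. The number of factors is even, so they commute with $X^{\otimes d}$ and $Z^{\otimes d}$. Equation (C2) is therefore unchanged.

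Each measured qudit now lies in a known subspace of dimension $d/2$. During every call, the ancilla can thus be compressed to dimension at most $d_{\rm io}/2^{\min(m,m')}$. ∎

## Appendix D: Proof of Theorem V.2

We expand the likelihood ratio of a block, as in Refs. [2, 5, 7]. Take $l=2$ and $\gamma=6\epsilon$, so that $c\gamma\le1/2$.

**One block.** Condition on the earlier blocks and refine the last measurement of this block to rank one. In the purified null process, each outcome $s$ has a normalized branch vector $\varphi_s$ on $I_1\bar O_1\cdots I_c\bar O_c$. By Eq. (1), its likelihood ratio is

$$1+\xi_{s,\theta}=\Big\langle\varphi_s\Big|\prod_{t=1}^c\big(\mathbb I+\eta T_{t,1}+\eta T_{t,2}\big)\Big|\varphi_s\Big\rangle\ge(1-\gamma)^c\ge\frac12 .$$

Consider a term $T(\theta)$ of the expansion containing $r$ factors $T_{t,x}$. Its commutation phase is $\omega^{r([u,u']-[v,v'])}$. If $d\nmid r$, Lemma A.1 gives $\mathbb E_\theta|\langle\varphi_s|T|\varphi_s\rangle|^2\le1/d_{\rm io}$.

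If $r>0$ and $d\mid r$, let $t$ be the second of the $r$ calls involved. The part $T_L$ of $T$ on $L_t$ contains two input factors and one output factor. Its commutation phase is $\omega^{2[u,u']-[v,v']}$, which is nondegenerate for odd $d$. With $\Sigma$ as in Lemma B.2, Lemma A.1 gives

$$\mathbb E_\theta|\langle\varphi_s|T|\varphi_s\rangle|^2\le\mathbb E_\theta\|\Sigma T_L\varphi_s\|^2\le\min(1,K/d_{\rm io}).$$

We have $\sum_{r\ge1}\binom cr\gamma^r\le2c\gamma$ and $\sum_{r\ge d}\binom cr\gamma^r\le\binom cd\gamma^d(1+\gamma)^c\le2\binom cd\gamma^d$. Minkowski's inequality then gives, for every $s$,

$$\mathbb E_\theta\,\xi_{s,\theta}^2\le\Delta:=\frac{8c^2\gamma^2}{d_{\rm io}}+8\binom cd^2\gamma^{2d}\min\Big(1,\frac K{d_{\rm io}}\Big).$$

**All blocks.** For $\theta\in\mathcal Q$, the null mean of $\xi_{s,\theta}$ is zero. Also, $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/2$. By the chain rule, the relative entropy of the null record with respect to the record under $\mathcal E_\theta$, averaged over $\mathcal Q$, is at most $3\Delta N/c$.

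Solving Problem III.1 requires total variation distance at least $1/3$ for each $\theta\in\mathcal Q$. Pinsker's inequality gives $3\Delta N/c\ge2/9$, which is the claimed bound. ∎
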